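# A short proof of the Log-Hilbert-Schmidt metric theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the results of Minh, San Biagio and Murino on the *Log-Hilbert-Schmidt metric*. They showed that this distance makes the positive definite unitized Hilbert-Schmidt operators a Hilbert space, and that it has a closed form in Gram matrices between regularized covariance operators on a reproducing kernel Hilbert space (RKHS). We derive both results from one factorization, $f(P+\gamma I)=f(\gamma)I+g(P)P$, where $g$ is a difference quotient of $f$. The argument covers all seven theorems of the original paper, in finite and infinite dimension, with no added hypotheses. It uses only the completeness of the Hilbert-Schmidt class and the spectral theorem, which already underlies the definition of the logarithm.

## 1 Introduction and motivation

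The matrix logarithm maps the symmetric positive definite matrices bijectively onto a Euclidean space. Pulling back the Euclidean distance gives the Log-Euclidean metric [1], a standard way of comparing covariance matrices. Minh, San Biagio and Murino [8] extended this metric to operators on a Hilbert space, so that covariance operators of kernel features can be compared in the same way.

Their main result has a structural half, the metric theorem [8, Theorem 2], and a computational half, the Gram matrix formula [8, Theorem 6]. Each half has one step that is not formal. For the first, $\log$ and $\exp$ must preserve the property of being a scalar plus a Hilbert-Schmidt operator. For the second, the logarithm of an operator on the feature space must be expressed through finite matrices.

**Our contributions:** We carry out both steps by writing the non-scalar part of $f(P+\gamma I)$ as $g(P)P$.

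- Since $g(P)$ is bounded, $g(P)P$ is Hilbert-Schmidt. This gives the structural half without manifold theory, analytic functional calculus or series estimates.
- If $P=\sum_i a_ia_i^T$ and the $a_i$ are eigenvectors of $P$, then $g(P)$ just rescales each summand. This gives the computational half without a lemma matching the spectra of $AA^T$ and $A^TA$, and without rearranging traces of operator products.

The finite and infinite-dimensional formulas come from the same calculation. The theorems themselves are due to [8], and our contribution is the shorter derivation.

**Related work:** The correspondence given by $\log$ and $\exp$ is quoted in [8], and again in [5], from Larotonda [4], where it belongs to the analytic theory of the unitized Hilbert-Schmidt algebra. In [6], exponentials are controlled by summing their series in the Hilbert-Schmidt norm. Here we prove the correspondence directly.

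Our ingredients are classical. Transporting a linear structure through the logarithm is the idea of [1]. Mapping eigenvectors of a Gram matrix into the feature space comes from kernel PCA [11], and [2] uses it to compute Frobenius distances and Bregman divergences between covariance operators. For low-rank perturbations of a scalar matrix, the factorization is essentially [3, Theorem 1.35]. The closest earlier use in the present setting is in [7], where Log-Hilbert-Schmidt distances are expressed through $\log(1+t)/t$. We have not seen the supplementary proofs of [8], so our comparison with that paper concerns the route laid out in its main text.

**Organization:** Section 2 fixes notation and Section 3 states the factorization. Section 4 treats the metric in general, and Section 5 treats covariance operators. All proofs are in the Supplementary Material, included after the references.

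## 2 Background

**Hilbert-Schmidt operators:** Let $\mathcal H$ be a Hilbert space of finite or infinite dimension, and let $\mathrm{HS}_{\rm sa}$ be the set of self-adjoint Hilbert-Schmidt operators on it. We use two textbook facts [9, Chapter VI].

**(A)** $\mathrm{HS}_{\rm sa}$ is a real Hilbert space under $\langle P,Q\rangle_{\rm HS}=\sum_k\langle Pe_k,Qe_k\rangle$, where $(e_k)$ is any orthonormal basis of $\mathcal H$.

**(B)** Every $P\in \mathrm{HS}_{\rm sa}$ has an orthonormal basis of eigenvectors.

**Covariance operators:** Let $K$ be a real positive definite kernel on a non-empty set $\mathcal X$, with RKHS $\mathcal H_K$ and feature map $\Phi$. A sample $\mathbf x=[x_1,\dots,x_m]$ defines the map $\Phi(\mathbf x):\mathbb R^m\to\mathcal H_K$ with columns $\Phi(x_i)$. Writing $^T$ for the adjoint, its covariance operator is

$$C_{\Phi(\mathbf x)}=\tfrac1m\Phi(\mathbf x)J_m\Phi(\mathbf x)^T,\qquad J_m=I_m-\tfrac1m\mathbf 1_m\mathbf 1_m^T=J_m^T=J_m^2 .$$

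For two samples, $\Phi(\mathbf x)^T\Phi(\mathbf y)$ is the Gram matrix $K[\mathbf x,\mathbf y]=(K(x_i,y_j))_{i,j}$. We put $K[\mathbf x]=K[\mathbf x,\mathbf x]$.

## 3 Positive definite unitized Hilbert-Schmidt operators

### 3.1 The two spaces

Following [4, 8], set

$$\mathcal H_{\mathbb R}=\mathrm{HS}_{\rm sa}+\mathbb RI,\qquad \Sigma(\mathcal H)=\{T\in\mathcal H_{\mathbb R}: T\ge MI\text{ for some }M>0\}.$$

If $\dim\mathcal H=\infty$, then $I\notin\mathrm{HS}_{\rm sa}$, so the sum is direct and one defines

$$\langle P+\gamma I,Q+\mu I\rangle_{\rm eHS}=\langle P,Q\rangle_{\rm HS}+\gamma\mu. \tag{1}$$

If $\dim\mathcal H<\infty$, then $\mathcal H_{\mathbb R}=\mathrm{HS}_{\rm sa}$ and $\langle\ ,\ \rangle_{\rm eHS}$ means $\langle\ ,\ \rangle_{\rm HS}$. In both cases $\mathcal H_{\mathbb R}$ is a Hilbert space, by (A).

The dimension enters the formulas below only through $\nu=\langle I,I\rangle_{\rm eHS}$ and $\tau(P)=\langle P,I\rangle_{\rm eHS}$, for $P\in\mathrm{HS}_{\rm sa}$:

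$$(\nu,\ \tau(P))=\begin{cases}(1,\ 0)&\text{if }\dim\mathcal H=\infty,\\ (\dim\mathcal H,\ \operatorname{tr}P)&\text{if }\dim\mathcal H<\infty.\end{cases}\tag{2}$$

### 3.2 The factorization

By (B), each $T\in\mathcal H_{\mathbb R}$ has an orthonormal eigenbasis. For a real function $f$ bounded on the eigenvalues of $T$, let $f(T)$ be the bounded self-adjoint operator determined by

$$Tv=tv\quad\Longrightarrow\quad f(T)v=f(t)v\qquad(v\neq0). \tag{3}$$

This is how [8] defines $\log$. It also gives the usual exponential, inverse and powers, since these satisfy (3).

**Lemma 1.** *Let $P\in\mathrm{HS}_{\rm sa}$ and $\gamma\in\mathbb R$, and let $f:\mathbb R\to\mathbb R$ be Lipschitz on bounded intervals. Put $g(t)=(f(t+\gamma)-f(\gamma))/t$ for $t\ne0$, and $g(0)=0$. Then*

$$f(P+\gamma I)=f(\gamma)I+g(P)P,\qquad g(P)P\in\mathrm{HS}_{\rm sa}. \tag{4}$$

For logarithms we use the Lipschitz function $\ell_M(t)=\log\max(t,M)$, with $M>0$. It satisfies $\ell_M(T)=\log T$ whenever $T\ge MI$. Because $\ell_M$ is defined on all of $\mathbb R$, we never need to examine the sign of the scalar part of $T$.

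## 4 Log-Hilbert-Schmidt metric

### 4.1 The general setting

**Definition 1** ([8]). *For $S,T\in\Sigma(\mathcal H)$ and $\lambda\in\mathbb R$, let*

$$S\odot T=\exp(\log S+\log T),\qquad \lambda\circledast T=\exp(\lambda\log T),$$

$$\langle S,T\rangle_{\rm logHS}=\langle\log S,\log T\rangle_{\rm eHS},\qquad d_{\rm logHS}(S,T)=\|\log(S\odot T^{-1})\|_{\rm eHS}.$$

The first theorem includes the assertion that these expressions are well defined.

**Theorem 1** ([8, Theorems 1–3]).

*(i) $(\Sigma(\mathcal H),\odot,\circledast,\langle\ ,\ \rangle_{\rm logHS})$ is a real Hilbert space, and $\log$ is a linear isometry of it onto $\mathcal H_{\mathbb R}$, with inverse $\exp$. The zero vector is $I$, and the negative of $T$ is $T^{-1}$.*

*(ii) $d_{\rm logHS}$ is a metric, and*

$$d_{\rm logHS}(S,T)=\|S\odot T^{-1}\|_{\rm logHS}=\|\log S-\log T\|_{\rm eHS}. \tag{5}$$

*(iii) If $\dim\mathcal H=\infty$, there are unique $P_1,Q_1\in\mathrm{HS}_{\rm sa}$ and $\gamma_1,\mu_1\in\mathbb R$ with $S=\exp(P_1+\gamma_1I)$ and $T=\exp(Q_1+\mu_1I)$. They satisfy*

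$$\begin{aligned}\langle S,T\rangle_{\rm logHS}&=\langle P_1,Q_1\rangle_{\rm HS}+\gamma_1\mu_1,\\ d^2_{\rm logHS}(S,T)&=\|P_1-Q_1\|_{\rm HS}^2+(\gamma_1-\mu_1)^2.\end{aligned} \tag{6}$$

*If $\dim\mathcal H<\infty$, these identities hold with $P_1=\log S$, $Q_1=\log T$ and $\gamma_1=\mu_1=0$.*

**Remark 1.** On any real Hilbert space, the kernel $(c+\langle u,v\rangle)^d$ is positive definite for $c>0$ and $d\in\mathbb N$, by the Schur product theorem. So is $\exp(-\|u-v\|^p/\sigma^2)$ for $0<p\le2$, by Schoenberg's theorem [10]. Part (i) therefore also yields [8, Corollary 1]. Neither fact is used in our proofs.

### 4.2 Regularized positive operators

For a positive operator plus a positive scalar, the decomposition of the logarithm is explicit.

**Theorem 2** ([8, Theorems 4 and 5]). *Let $P,Q\in\mathrm{HS}_{\rm sa}$ with $P,Q\ge0$, and let $\gamma,\mu>0$. Then $X=\log(I+P/\gamma)$ and $Y=\log(I+Q/\mu)$ lie in $\mathrm{HS}_{\rm sa}$. With $\nu$ and $\tau$ as in (2),*

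$$\langle P+\gamma I,Q+\mu I\rangle_{\rm logHS}=\langle X,Y\rangle_{\rm HS}+\tau(X)\log\mu+\tau(Y)\log\gamma+\nu\log\gamma\log\mu, \tag{7}$$

$$d^2_{\rm logHS}(P+\gamma I,Q+\mu I)=\|X-Y\|^2_{\rm HS}+2\tau(X-Y)\log\frac\gamma\mu+\nu\Big(\log\frac\gamma\mu\Big)^2. \tag{8}$$

## 5 Log-Hilbert-Schmidt metric between regularized covariance operators

Now take $\mathcal H=\mathcal H_K$. Given samples $\mathbf x,\mathbf y$ of size $m$ and $\gamma,\mu>0$, put

$$A=\frac{\Phi(\mathbf x)J_m}{\sqrt{\gamma m}},\qquad B=\frac{\Phi(\mathbf y)J_m}{\sqrt{\mu m}}.$$

Diagonalize the centered Gram matrices, keeping only the nonzero eigenvalues:

$$A^TA=\frac{J_mK[\mathbf x]J_m}{\gamma m}=U_A\Sigma_AU_A^T,\qquad B^TB=\frac{J_mK[\mathbf y]J_m}{\mu m}=U_B\Sigma_BU_B^T. \tag{9}$$

Here $U_A$ and $U_B$ have orthonormal columns, while $\Sigma_A=\operatorname{diag}(\alpha_i)$ and $\Sigma_B=\operatorname{diag}(\beta_j)$ with $\alpha_i,\beta_j>0$. Define

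$$L_A=\log(I+\Sigma_A),\qquad L_B=\log(I+\Sigma_B),$$

$$G=U_A^TA^TBU_B=\frac{U_A^TJ_mK[\mathbf x,\mathbf y]J_mU_B}{m\sqrt{\gamma\mu}},$$

$$C_{AB}=\mathbf 1^TL_A\Sigma_A^{-1}(G\circ G)\Sigma_B^{-1}L_B\mathbf 1, \tag{10}$$

where $\circ$ is the entrywise product. If $A$ or $B$ vanishes, the resulting empty sums are zero.

**Theorem 3** ([8, Theorems 6 and 7]). *Let $S=C_{\Phi(\mathbf x)}+\gamma I$ and $T=C_{\Phi(\mathbf y)}+\mu I$. If $\dim\mathcal H_K=\infty$, then*

$$\begin{aligned}\langle S,T\rangle_{\rm logHS}&=C_{AB}+\log\gamma\log\mu,\\ d^2_{\rm logHS}(S,T)&=\operatorname{tr}(L_A^2)+\operatorname{tr}(L_B^2)-2C_{AB}+\Big(\log\frac\gamma\mu\Big)^2.\end{aligned}\tag{11}$$

*If $\dim\mathcal H_K=n<\infty$, then*

$$\begin{aligned}\langle S,T\rangle_{\rm logHS}&=C_{AB}+(\log\mu)\operatorname{tr}L_A+(\log\gamma)\operatorname{tr}L_B+n\log\gamma\log\mu,\\ d^2_{\rm logHS}(S,T)&=\operatorname{tr}(L_A^2)+\operatorname{tr}(L_B^2)-2C_{AB}+2(\operatorname{tr}L_A-\operatorname{tr}L_B)\log\frac\gamma\mu+n\Big(\log\frac\gamma\mu\Big)^2.\end{aligned}\tag{12}$$

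## Conclusion

Factoring $P$ out of $f(P+\gamma I)-f(\gamma)I$ explains both why the Log-Hilbert-Schmidt metric exists and why Gram matrices compute it. The remaining steps are transport of structure and bilinearity. In particular, none of the seven theorems of [8] needs the differentiable structure of $\Sigma(\mathcal H)$.

## Supplementary Material: proofs

**Proof of Lemma 1.** The Lipschitz condition makes $g$ bounded on $[-\|P\|,\|P\|]$, so $g(P)$ is a bounded operator. The two sides of the identity in (4) agree on each eigenvector of $P$, and hence everywhere. The identity shows that $g(P)P$ is self-adjoint, and

$$\sum_k\|g(P)Pe_k\|^2\le\|g(P)\|^2\,\|P\|^2_{\rm HS}<\infty. \qquad\square$$

**Proof of Theorem 1.** Lemma 1 with $f=\ell_M$ shows that $\log$ maps $\Sigma(\mathcal H)$ into $\mathcal H_{\mathbb R}$. For $Z\in\mathcal H_{\mathbb R}$, Lemma 1 with $f=\exp$ gives $\exp Z\in\mathcal H_{\mathbb R}$. Since $\exp Z\ge e^{-\|Z\|}I$, we have $\exp Z\in\Sigma(\mathcal H)$. Applying (3) on an eigenbasis shows that the two maps are mutually inverse, that $\log I=0$, and that $T^{-1}=\exp(-\log T)\in\Sigma(\mathcal H)$.

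By Definition 1, the bijection $\log$ turns $\odot$, $\circledast$ and $\langle\ ,\ \rangle_{\rm logHS}$ into the addition, scalar multiplication and inner product of the Hilbert space $\mathcal H_{\mathbb R}$. This proves (i), including completeness. It also gives (5), so $d_{\rm logHS}$ is the norm distance, which proves (ii).

Finally, $S=\exp(P_1+\gamma_1I)$ is equivalent to $\log S=P_1+\gamma_1I$, and likewise for $T$. In infinite dimension, (iii) thus restates that $\mathcal H_{\mathbb R}=\mathrm{HS}_{\rm sa}\oplus\mathbb RI$ with the inner product (1). In finite dimension, it restates that $\langle\ ,\ \rangle_{\rm eHS}=\langle\ ,\ \rangle_{\rm HS}$. $\square$

**Proof of Theorem 2.** Apply Lemma 1 with $f=\ell_1$ to $P/\gamma+I$ and $Q/\mu+I$. Since $\ell_1(1)=0$, it gives $X,Y\in\mathrm{HS}_{\rm sa}$. By (3),

$$\log(P+\gamma I)=X+(\log\gamma)I,\qquad \log(Q+\mu I)=Y+(\log\mu)I.$$

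Expanding the inner product of these two elements of $\mathcal H_{\mathbb R}$ gives (7). Expanding the squared norm of their difference gives (8). $\square$

**Proof of Theorem 3.** We use Theorem 2 with $P=C_{\Phi(\mathbf x)}=\gamma AA^T$ and $Q=C_{\Phi(\mathbf y)}=\mu BB^T$, which are positive and of finite rank. Thus $X=\log(I+AA^T)$ and $Y=\log(I+BB^T)$.

Let $a_i$ be the columns of $AU_A$ and $b_j$ those of $BU_B$, so that $\langle a_i,b_j\rangle=G_{ij}$. If $U_A^Tv=0$, then $\|Av\|^2=v^TA^TAv=0$ by (9). Hence $A=AU_AU_A^T$. Together with $A^TAU_A=U_A\Sigma_A$, this gives

$$AA^T=\sum_i a_ia_i^T,\qquad AA^Ta_i=\alpha_ia_i,\qquad \langle a_i,a_k\rangle=\alpha_i\delta_{ik}.$$

Apply Lemma 1 with $f=\ell_1$ to $AA^T+I$, so that $g(t)=\log(1+t)/t$ for $t>0$. By (4) and (3),

$$X=g(AA^T)\sum_i a_ia_i^T=\sum_i g(\alpha_i)\,a_ia_i^T,\qquad\text{and likewise}\qquad Y=\sum_j g(\beta_j)\,b_jb_j^T.$$

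Parseval's identity gives $\langle aa^T,bb^T\rangle_{\rm HS}=\langle a,b\rangle^2$ and $\operatorname{tr}(aa^T)=\|a\|^2$. Therefore

$$\begin{aligned}\langle X,Y\rangle_{\rm HS}&=\sum_{i,j}g(\alpha_i)\,G_{ij}^2\,g(\beta_j)=C_{AB},\\ \|X\|_{\rm HS}^2&=\sum_i g(\alpha_i)^2\alpha_i^2=\operatorname{tr}(L_A^2),\\ \operatorname{tr}X&=\sum_i g(\alpha_i)\,\alpha_i=\operatorname{tr}L_A.\end{aligned}$$

In the same way, $\|Y\|^2_{\rm HS}=\operatorname{tr}(L_B^2)$ and $\operatorname{tr}Y=\operatorname{tr}L_B$. Substituting these values into (7) and (8), with $\nu$ and $\tau$ from (2), gives (11) and (12). $\square$
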